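# A Short Proof That Spectral Clustering Recovers Class-Based n-gram Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stratos *et al.* (2014) cluster words under the model of Brown *et al.* (1992) using the singular vectors of a scaled bigram matrix. Their guarantee has two parts: the exact singular vectors are a rotation of the square root of the emission matrix, and estimated singular vectors still separate the clusters. We obtain both parts from one substitution into the defining equation of the singular value decomposition (SVD). The proof uses only the SVD and the triangle inequality. It needs no projection matrices, no subspace perturbation theorem, and no rotation aligning the estimated singular vectors with the true ones. The assumptions are unchanged, and the admissible estimation error is slightly larger.

## 1 INTRODUCTION

The Brown model (Brown *et al.*, 1992) is a hidden Markov model in which every word belongs to exactly one hidden state, called its cluster. Stratos *et al.* (2014) showed that the clusters can be found by computing an SVD, normalizing the rows of the left singular vector matrix, and grouping nearby rows.

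Their main theorem (Theorem 5.1) identifies the singular vectors when the bigram probabilities are known exactly. Their Theorem 5.2 turns this into a clustering guarantee for estimated probabilities, and it has the longer proof. We prove both in full and keep their numbering. The argument has two steps:

1. Write the scaled bigram matrix as $\Omega=\sqrt O\,W$, where $O$ is the emission matrix (Lemma 5.1).

2. Substitute $\hat\Omega=\sqrt O\,W+E$ into the SVD equation $\hat U=\hat\Omega\hat V\hat\Sigma^{-1}$ and compare lengths on the two sides (Lemma 5.2).

When the error $E$ is zero, the resulting equation is Theorem 5.1. When $E$ is small, reading the equation row by row gives Theorem 5.2.

Section 2 reviews earlier proofs, and Sections 3 and 4 fix the notation and the model. Section 5 contains the proof, and Section 6 compares it with its predecessors. The appendices contain two extensions on which the proof does not depend.

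## 2 BACKGROUND

### 2.1 THE ORIGINAL ANALYSIS

Stratos *et al.* (2014) prove Theorem 5.1 by factoring $\Omega$ and then computing the projection onto its range with a pseudoinverse. For Theorem 5.2, they combine the Eckart–Young theorem, Weyl's inequality, and the theorem of Wedin (1972) to compare the true and estimated singular subspaces in both directions. They then construct cluster centers and estimate their norms and inner products.

We keep two of their ideas: the factorization of $\Omega$, which we reprove, and the use of centers that are only approximately orthonormal. Stratos *et al.* (2015) later extended the exact result to transformed counts.

### 2.2 BLOCKMODELS AND SUBSPACE PERTURBATION

The same geometry occurs in degree-corrected stochastic blockmodels. Qin and Rohe (2013, Lemma 3.3) and Lei and Rinaldo (2015, Lemma 4.1) prove symmetric analogues of Theorem 5.1 by diagonalizing a small core matrix. Noise is then usually handled by a $\sin\Theta$ theorem (Davis and Kahan, 1970; Wedin, 1972), followed by an aligning rotation and a bound on the effect of row normalization. See Chen *et al.* (2021) for the perturbation theory and Lyzinski *et al.* (2014, Lemma 4.2) for the normalization bound.

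Our individual manipulations are standard. In particular, substituting "signal plus noise" into the singular vector equation underlies both the $\sin\Theta$ theorems and row-wise perturbation bounds (e.g., Cape *et al.*, 2019). Our observation is that, for this problem, the substitution already supplies suitable cluster centers, so the two subspaces never have to be compared or aligned.

## 3 NOTATION

We write $[n]=\{1,\dots,n\}$ and $e_x$ for a standard basis vector. For a matrix $A$, the vector $A_x=A^\top e_x$ is its $x$-th row, $\sqrt A$ is its entrywise square root, and $\sigma_j(A)$ is its $j$-th largest singular value. Norms are Euclidean for vectors and spectral for matrices, so $\|A_x\|\le\|A\|$.

We use one immediate consequence of the SVD repeatedly. If $K$ is square, then as $a$ ranges over unit vectors, $\|Ka\|$ and $\|K^\top a\|$ have the same minimum and the same maximum, namely the extreme singular values of $K$.

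## 4 BROWN MODEL DEFINITION

There are $n$ word types and $m$ clusters. The hidden sequence $C_1,\dots,C_N\in[m]$ is a Markov chain that moves from $c$ to $c'$ with probability $T_{c',c}$. Given this sequence, the words $X_1,\dots,X_N\in[n]$ are independent, and $X_i=x$ with probability $O_{x,C_i}$. Thus the columns of $T\in\mathbb R^{m\times m}$ and $O\in\mathbb R^{n\times m}$ are probability vectors.

**Assumption 4.1** (Brown *et al.*, 1992). *Row $x$ of $O$ is positive in a single column $C(x)$ and zero elsewhere.*

We abbreviate
$$o_x:=O_{x,C(x)},\qquad \rho:=\min_{x\in[n]}\sqrt{o_x}\in(0,1].$$
Let $I$ be uniform on $[N-1]$ and independent of both sequences, and put
$$\begin{aligned}
B_{x,x'}&:=P(X_I=x,\ X_{I+1}=x'), & u_x&:=P(X_I=x),\\
\tilde\pi_c&:=P(C_I=c), & v_x&:=P(X_{I+1}=x).
\end{aligned}$$
As in Stratos *et al.* (2014), $T$ and $O$ have rank $m$ and every $\tilde\pi_c$ is positive. The nonnegative matrices $O$ and $T$ then have no zero rows, so $u=O\tilde\pi$ and $v=OT\tilde\pi$ are positive. The scaled bigram matrix is
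$$\Omega:=\mathrm{diag}(u)^{-1/2}\,B\,\mathrm{diag}(v)^{-1/2}.$$

## 5 CLUSTERING UNDER THE BROWN MODEL

### 5.1 AN OVERVIEW OF THE PROOF

Row $x$ of a product $\sqrt O\,K$ is $\sqrt{o_x}\,K_{C(x)}$, so its direction depends only on the cluster of $x$. We show that the singular vector matrix has this form, up to a small error, with $K$ square. Both the singular vector matrix and $\sqrt O$ preserve lengths, so $K$ must nearly preserve lengths. Its rows are therefore far apart and can serve as cluster centers.

### 5.2 SPECTRAL ESTIMATION OF OBSERVATION PARAMETERS

**Theorem 5.1** (Stratos *et al.*, 2014). *If the columns of $U\in\mathbb R^{n\times m}$ are orthonormal left singular vectors for the $m$ nonzero singular values of $\Omega$, then $U=\sqrt O\,Q^\top$ for some orthogonal $Q\in\mathbb R^{m\times m}$.*

The following lemma collects what we need to know about $\Omega$.

**Lemma 5.1.** *The columns of $\sqrt O$ are orthonormal, and $\Omega=\sqrt O\,W$ for some $W\in\mathbb R^{m\times n}$ of rank $m$. In particular, $\Omega$ has rank $m$.*

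*Proof.* The columns of $\sqrt O$ have disjoint supports and squared lengths $\sum_xO_{x,c}=1$. For $c=C(x)$, the model gives $u_x=\tilde\pi_c\,o_x$ and $B_{x,x'}=\tilde\pi_c\,o_x\,(OT)_{x',c}$. Hence
$$\Omega_{x,x'}=\sqrt{o_x}\cdot\frac{\sqrt{\tilde\pi_c}\,(OT)_{x',c}}{\sqrt{v_{x'}}}.$$
So we may take $W=\mathrm{diag}(\tilde\pi)^{1/2}(OT)^\top\mathrm{diag}(v)^{-1/2}$, which has rank $m$ because $OT$ does. $\square$

*Proof of Theorem 5.1.* Let $\Omega=U\Sigma V^\top$ be the corresponding rank-$m$ SVD, and set $K:=WV\Sigma^{-1}\in\mathbb R^{m\times m}$. Then
$$U=\Omega V\Sigma^{-1}=\sqrt O\,K,\qquad K^\top K=K^\top\sqrt O^{\,\top}\sqrt O\,K=U^\top U=I_{m\times m}.$$
Take $Q=K^\top$. $\square$

### 5.3 ESTIMATION FROM SAMPLES

Let $\hat\Omega$ be any real matrix of the same size as $\Omega$. This includes the estimate from corpus counts, with any amount of smoothing. Let $\hat U\hat\Sigma\hat V^\top$ be the part of an SVD of $\hat\Omega$ belonging to its $m$ largest singular values, listed in decreasing order. The word embedding and the relative error are
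$$f(x):=\frac{\hat U_x}{\|\hat U_x\|},\qquad \varepsilon:=\frac{\|\hat\Omega-\Omega\|}{\sigma_m(\Omega)}.$$
Stratos *et al.* (2014) prove the next theorem for $\varepsilon\le0.07\rho$. Since $0.07<1/11$, the version here contains theirs.

**Theorem 5.2.** *If $\varepsilon\le\rho/11$, then no row of $\hat U$ is zero, and for all $x,x',x''\in[n]$,*
$$C(x)=C(x')\ne C(x'')\ \implies\ \|f(x)-f(x')\|\le0.6<\|f(x)-f(x'')\|.$$

To prove it, we repeat the proof of Theorem 5.1 and keep the error term.

**Lemma 5.2.** *Suppose $\varepsilon<1$, and let $\delta:=\varepsilon/(1-\varepsilon)$. Then*
$$\hat U=\sqrt O\,K+R,\tag{1}$$
*where $\|R\|\le\delta$ and all singular values of $K\in\mathbb R^{m\times m}$ lie in $[1-\delta,1+\delta]$.*

*Proof.* Put $E:=\hat\Omega-\Omega$. The range of $\Omega$ has dimension $m$, so it contains a unit vector $z$ orthogonal to the first $m-1$ columns of $\hat U$. As in the usual proof of Weyl's inequality,
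$$\sigma_m(\hat\Omega)\ \ge\ \|\hat\Omega^\top z\|\ \ge\ \|\Omega^\top z\|-\|E\|\ \ge\ (1-\varepsilon)\,\sigma_m(\Omega)\ >\ 0.$$
Thus $\hat\Sigma$ is invertible, and Lemma 5.1 gives
$$\hat U=\hat\Omega\hat V\hat\Sigma^{-1}=\sqrt O\,\underbrace{W\hat V\hat\Sigma^{-1}}_{K}+\underbrace{E\hat V\hat\Sigma^{-1}}_{R},\qquad \|R\|\le\frac{\|E\|}{\sigma_m(\hat\Omega)}\le\delta.$$
Both $\sqrt O$ and $\hat U$ have orthonormal columns. So for every unit vector $a$,
$$\big|\,\|Ka\|-1\,\big|=\big|\,\|\sqrt O\,Ka\|-\|\hat Ua\|\,\big|\le\|Ra\|\le\delta.\qquad\square$$

It remains to read Eq. (1) one row at a time.

*Proof of Theorem 5.2.* Let $\eta:=\delta/\rho$. Since $\rho\le1$ and $\varepsilon\le\rho/11$, we have $\delta\le\eta\le0.1$. Applying $K^\top$ to $e_c$ and to $e_c-e_{c'}$, where $c\ne c'$, gives
$$\big|\,\|K_c\|-1\,\big|\le\eta,\qquad \|K_c-K_{c'}\|\ge0.9\sqrt2>1.2.\tag{2}$$
By Eq. (1), the vector
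$$g:=\hat U_x/\sqrt{o_x}=K_{C(x)}+R_x/\sqrt{o_x}$$
is within $\eta$ of $K_{C(x)}$. Its length is therefore within $2\eta$ of $1$. So $g\ne0$, and normalizing $g$ moves it by $|\,\|g\|-1\,|\le2\eta$. The normalized vector is $f(x)$, so
$$\|f(x)-K_{C(x)}\|\le3\eta\le0.3.\tag{3}$$
By Eqs. (2) and (3), words in the same cluster are at distance at most $0.6$, and words in different clusters are at distance greater than $1.2-0.6=0.6$. $\square$

### 5.4 AGGLOMERATIVE CLUSTERING

Theorem 5.2 shows that grouping words at distance at most $0.6$ recovers the clusters exactly. The algorithm of Stratos *et al.* (2014) instead merges groups of words using the cost of Ward (1963),
$$d(G,H)=\frac{|G||H|}{|G|+|H|}\,\|\mu_G-\mu_H\|^2,$$
where $\mu_G$ is the mean of $f$ over $G$. It starts with $m$ singleton groups. Each remaining word is then added as a singleton, after which the cheapest pair among the $m+1$ groups is merged.

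Separation of distances alone does not guarantee that Ward's rule succeeds (Balcan *et al.*, 2014, Appendix C), but conditions involving cluster sizes do (Marti *et al.*, 2016; Großwendt *et al.*, 2019). Eq. (3) gives a condition of this kind.

**Corollary 5.1.** *If $\varepsilon\le\rho/(11\sqrt n)$, then the $m$ groups present after the last word has been processed are the true clusters.*

*Proof.* Now $\eta\le0.1/\sqrt n$. Suppose that each current group lies inside a true cluster, as is the case initially. By Eq. (3), the mean of a group inside cluster $c$ is within $3\eta$ of $K_c$. The factor $|G||H|/(|G|+|H|)$ lies in $[1/2,n/4]$. A merge within a cluster therefore costs at most $(n/4)(6\eta)^2\le0.09$, while a merge across clusters costs more than $0.6^2/2=0.18$.

Among $m+1$ groups, two lie in the same cluster. So the cheapest merge stays within a cluster, and the supposition persists. At the end, $m$ such groups cover the $m$ nonempty clusters, and hence equal them. $\square$

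These statements are deterministic, so they apply to any consistent estimator of $\Omega$. The sampling bound on $\varepsilon$ in Stratos *et al.* (2014, Appendix C) is a separate result, which we neither use nor reprove.

## 6 COMPARISON TO EARLIER PROOFS

Table 1 lists the steps of each argument. The middle column is the standard blockmodel argument of Section 2.2, as it would be adapted to this problem. It is the shortest alternative we know.

Table 1: Ingredients used to prove Theorems 5.1 and 5.2.

| Step | Stratos *et al.* (2014) | Blockmodel argument | This paper |
|---|---|---|---|
| Exact singular vectors | Pseudoinverse formula for a projection | Decomposition of a core matrix | Eq. (1) with $R=0$ |
| Lower bound on $\sigma_m(\hat\Omega)$ | Weyl | Weyl | Weyl, proved in one line |
| Effect of noise | Eckart–Young; Wedin in both directions | A $\sin\Theta$ theorem | Eq. (1) |
| Separated centers | Norm and inner product bounds via orthogonal complements | An aligning rotation and its error bound | Rows of $K$ in Eq. (1) |
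| Row normalization | Triangle inequality | Triangle inequality | Triangle inequality |

For Theorem 5.1 alone, the blockmodel argument is already short. The saving there is modest: we do not factor the context side of $\Omega$ or decompose a second matrix. The larger saving is that the same computation handles noise, so the first, third, and fourth rows of the table become a single step.

## 7 CONCLUSION

Both guarantees of Stratos *et al.* (2014) follow from the equation $\hat U=\sqrt O\,K+R$ and the fact that $\hat U$ and $\sqrt O$ preserve lengths. We chose the constant $1/11$ to keep the arithmetic short. Appendix B raises it to $1/4$ with a little more work. We have not determined the best constant, or how far the factor $\sqrt n$ in Corollary 5.1 can be reduced.

## A INCORPORATING RICHER CONTEXT

Suppose the context consists of the words at several nonzero offsets $j$, and $I$ ranges over positions where all of them exist. The columns of $B$ and $\Omega$ are now indexed by pairs $(j,x')$. Assume that $\tilde\pi$ and the marginals $v_{(j,x')}=P(X_{I+j}=x')$ are positive. Given $C_I$, the word $X_I$ is independent of $X_{I+j}$. Hence $\Omega=\sqrt O\,W$ with
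$$W_{c,(j,x')}=\frac{P(C_I=c,\ X_{I+j}=x')}{\sqrt{\tilde\pi_c\,v_{(j,x')}}}.$$
The proofs following Lemma 5.1 never use the number of columns of $W$. They therefore apply whenever $W$ has rank $m$, which is automatic if $j=1$ is one of the offsets.

## B A LARGER CONSTANT IN THEOREM 5.2

**Theorem B.1.** *If $\varepsilon\le\rho/4$, then no row of $\hat U$ is zero, and $C(x)=C(x')$ if and only if $\|f(x)-f(x')\|\le1/\sqrt2$.*

*Proof.* Here $\delta\le\rho/3\le1/3$. In Eq. (1), replace $K$ by $K+\sqrt O^{\,\top}R$ and $R$ by $R-\sqrt O\sqrt O^{\,\top}R$. The equation and the bound $\|R\|\le\delta$ still hold, and now $\sqrt O^{\,\top}R=0$. (The rows of the new $K$ are the centers used by Stratos *et al.*, 2014.)

For unit $a$, Pythagoras' theorem gives $\|Ka\|^2=1-\|Ra\|^2\in[8/9,1]$, and the same bounds hold for $K^\top$. Hence $\|K_c\|^2\ge8/9$, and for $c\ne c'$,
$$K_c^\top K_{c'}=\frac{\|K_c+K_{c'}\|^2-\|K_c-K_{c'}\|^2}{4}\le\frac{2-16/9}{4}=\frac1{18}.$$
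So the angle between $K_c$ and $K_{c'}$ has cosine at most $1/16$. Let $\alpha:=\arcsin(1/\sqrt8)<\pi/4$. Then $\cos2\alpha=3/4$ and $\cos4\alpha=1/8$, so that angle exceeds $4\alpha$.

The vector $\hat U_x/\sqrt{o_x}$ is within $1/3$ of $K_{C(x)}$, which has length at least $\sqrt8/3$. It is therefore nonzero and makes an angle of at most $\alpha$ with $K_{C(x)}$. By the triangle inequality for angles, $f(x)$ and $f(x')$ make an angle of at most $2\alpha$ if $C(x)=C(x')$, and more than $2\alpha$ otherwise. Unit vectors at angle $2\alpha$ are at distance $\sqrt{2-2\cos2\alpha}=1/\sqrt2$. $\square$
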